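\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title[Optimal Truncation Error of Sampling Series]{Optimal Truncation Error of Sampling Series for Non-bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider spaces of signals on $\R^d$ that can be sampled stably and without redundancy on every translate of a grid, and whose unit ball is uniformly equicontinuous. We determine the best possible order of the worst-case error when the sampling series is truncated to the nodes within distance $n$ of the point of evaluation. It is $n^{-1/2}$ for bandlimited spaces, $n^{-\min\{d,2\}/2}$ for shift-invariant spaces, and $n^{-d/2}$ in general. Within this class, therefore, non-bandlimited signals cannot improve the order of Shannon's series on the line, but they do improve it in every dimension $d\ge2$. If H\"older--Zygmund smoothness $s>1/2$ is required, each exponent is replaced by its minimum with $s/(2s-1)$. All these orders are attained by orthogonal sampling series. We also show that, for $d\ge2$, the critical decay exponent for continuous windows of Gabor Riesz bases over $\Z^d\times\Z^d$ is $1+d/2$.
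\end{abstract}

\maketitle

\section{Introduction}

We first fix the notation. Let $\N$ be the set of positive integers, $\Z_M:=\{0,\dots,M-1\}$ and $\T:=\R/\Z$, and let $e_1,\dots,e_d$ be the unit vectors of $\R^d$. Signals are complex-valued, $\|f\|$ is the norm of $L^2(\R^d)$, and
$$
\hat f(\xi):=\int_{\R^d}f(x)\e^{-2\pi\im x\cdot\xi}\dd{x}.
$$
The space $PW_\Omega$ consists of the $f\in L^2(\R^d)$ with spectrum in $[-\Omega,\Omega]^d$. With $\Delta_yf:=f(\cdot+y)-f$, the H\"older--Zygmund space $\mathcal C^s$, $s>0$, consists of the bounded continuous $f$ such that $\|\Delta_y^mf\|_\infty=O(|y|^s)$ for an integer $m>s$. The letters $C$ and $c$ denote positive constants that may change from line to line.

The Whittaker--Kotelnikov--Shannon theorem recovers a signal in $PW_{1/2}$ from its values on $\Z^d$ by means of the function $\sinc(x)=\sin x/x$. The series converges slowly. If only the nodes within distance $n$ of the point of evaluation are kept, the worst error over signals of unit energy has order $n^{-1/2}$. Oversampling makes the error exponentially small \cite{MXZ,HZ}, but here we stay at the critical rate.

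Generalized sinc functions were introduced in \cite{CQ,CMW} to obtain sampling theorems of the same form for \emph{non-bandlimited} signals. Li, Chen, Qian and Wang \cite{LCQW} studied the truncation error, the effect of noise and the smoothness for these series. Their bound for the truncation error is again $O(n^{-1/2})$. This raises a basic question about the whole approach. Can a sampling series converge faster once the band limitation is given up, and if so, how fast?

Some condition is needed to make the question meaningful. Linear splines have no truncation error on $\Z$, but they cannot be sampled stably on $\Z+\frac12$; see \cite{Jan} for this effect. Shannon's theorem holds whatever the position of the grid, and this is the property we retain. We call $V$ a \emph{Shannon space} if sampling on every translate of the grid is an isomorphism of $V$ onto $l^2$, with uniform bounds, and the unit ball of $V$ is uniformly equicontinuous. Both examples worked out in \cite{LCQW} are Shannon spaces.

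Our goal is to find the optimal order $n^{-\alpha}$ of the truncation error in Shannon spaces. The exponent $\alpha$ is given by the following table (Theorem \ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Shannon spaces & no smoothness required & contained in $\mathcal C^s$, $s>\frac12$\\ \hline
bandlimited & $\frac12$ & $\frac12$\\
shift-invariant & $\min\{1,\frac d2\}$ & $\min\{1,\frac d2,\frac{s}{2s-1}\}$\\
all & $\frac d2$ & $\min\{\frac d2,\frac{s}{2s-1}\}$
\end{tabular}
\end{center}
The lower bounds hold for every $n$ and every recovery method, and those in the first and last rows hold for irregular grids as well. Each entry is attained, with no logarithmic loss, by an orthogonal sampling series on $\Z^d$. The space can be chosen to contain $PW_\Omega$ for any prescribed $\Omega<1/2$.

On the line, then, the order found in \cite{LCQW} cannot be improved in any Shannon space. For $d\ge2$ the answer is different. In terms of the number $N\asymp n^d$ of samples used, the three optimal errors are $N^{-1/(2d)}$, $N^{-1/d}$ and $N^{-1/2}$. The dependence of the exponent on the dimension is thus caused by the band limitation and by shift invariance, and it disappears when both are dropped.

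The closest earlier results are theorems of Balian--Low type. For shift-invariant spaces, the bound involving $s$ is essentially the quantitative theorem of Nitzan and Olsen \cite{NO}, extended to $\R^d$ by Temur \cite{Tem}. We prove it with no invariance at all. The amalgam Balian--Low theorem \cite{BHW} (see \cite{CP} for general lattices) shows that a continuous window of a Gabor Riesz basis over $\Z^d\times\Z^d$ cannot be $O(|x|^{-\gamma})$ with $\gamma>d$. We show in Theorem \ref{thm:gabor} that the true threshold is $1+d/2$ when $d\ge2$.

Several of our tools come from elsewhere. The invariant in Section \ref{sec:lower} is a regularized and averaged form of Kitaev's flow of a unitary matrix \cite[Appendix C]{Kit}. Its role as an obstruction to locality on the line is discussed in \cite{ZFFM}. Lemma \ref{lem:vortex} is a quantitative form of the persistence of degree in $H^1$ \cite{BLMN}, and the basic factor in Section \ref{sec:si} is modelled on \cite{BCGP}. Section \ref{sec:gen} uses the infinite cancellation known as the Eilenberg swindle. The exponents $1$ and $d/2$ also occur as thresholds in a different problem, the localization of Wannier bases \cite{MPPT,RP}; see also \cite{BTY}.

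Section \ref{sec:prop} gives the definitions, and Section \ref{sec:lower} proves the lower bounds. The extremal spaces are constructed in Sections \ref{sec:si} and \ref{sec:gen}. Section \ref{sec:opt} collects the optimal rates and treats noise, Gabor windows and the examples of \cite{LCQW}.

\section{Properties of Shannon spaces}\label{sec:prop}

Let $\Lambda\subset\R^d$ be nonempty and separated, that is, the distances between its points are bounded below. A closed subspace $V$ of $L^2(\R^d)$ consisting of continuous functions is a \emph{Shannon space for $\Lambda$} if the following two conditions hold.
\begin{enumerate}
\item[(S1)] There is $A\ge1$ such that, for every $t\in\R^d$, the operator
$$R_tf:=(f(t+\lambda):\lambda\in\Lambda)$$
is a bijection of $V$ onto $l^2(\Lambda)$ with $\|R_t\|\le A$ and $\|R_t^{-1}\|\le A$.
\item[(S2)] The unit ball of $V$ is uniformly equicontinuous on $\R^d$.
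\end{enumerate}
We call $V$ \emph{orthogonal} if $A=1$, and \emph{bandlimited} if $V\subset PW_\Omega$ for some $\Omega$. We call it \emph{periodic} if $\Lambda=\Z^d$ and $V$ is invariant under translation by $M\Z^d$ for some $M\in\N$, and \emph{shift-invariant} if one can take $M=1$.

By (S1) we have $\|f\|_\infty\le A\|f\|$ on $V$. Put $\phi_{t,\lambda}:=R_t^{-1}\delta_\lambda$. Every $f\in V$ then has the sampling expansion
\begin{equation}\label{eq:series}
f=\sum_{\lambda\in\Lambda}f(t+\lambda)\phi_{t,\lambda},
\end{equation}
which converges in $L^2(\R^d)$ and uniformly. We truncate it adaptively, as in \cite{LCQW}, and define for $n\in\N$
$$
E_n(V):=\sup_{t,x\in\R^d}\ \sup_{f\in V,\ \|f\|\le1}\Big|f(x)-\sum_{|x-t-\lambda|\le n}f(t+\lambda)\phi_{t,\lambda}(x)\Big|.
$$
To measure smoothness, fix a Schwartz function $\rho$ with $\hat\rho=1$ on the unit ball. For $L\ge1$ let $\rho_L:=L^d\rho(L\,\cdot)$ and
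$$
\sigma_L(V):=\sup\{\|f-\rho_L*f\|_\infty: f\in V,\ \|f\|\le1\}.
$$

\begin{proposition}\label{prop:basic}
Let $V$ be a Shannon space, and let
$$
T_n:=\sup_{t,x\in\R^d}\Big(\sum_{|x-t-\lambda|>n}|\phi_{t,\lambda}(x)|^2\Big)^{1/2}.
$$
\begin{enumerate}
\item We have $A^{-1}T_n\le E_n(V)\le AT_n$.
\item Every method, linear or not, that estimates $f(x)$ from the samples at the nodes $t+\lambda$ with $|x-t-\lambda|\le n$ has worst-case error at least $A^{-2}E_n(V)$, the worst case being taken over $t$, $x$ and $\|f\|\le1$.
\item We have $\sigma_L(V)\to0$ as $L\to\infty$. If $V\subset\mathcal C^s$, then $\sigma_L(V)\le CL^{-s}$. If $V$ is bandlimited, then $\sigma_L(V)=0$ for large $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
The upper bound in (1) is the Cauchy--Schwarz inequality. For the lower bound take $f=A^{-1}R_t^{-1}v$, where $v$ is a unit vector supported on the omitted nodes and proportional there to $\overline{\phi_{t,\lambda}(x)}$. The signals $f$ and $-f$ have the same retained samples, so (2) follows too.

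The first claim in (3) follows from (S2) and $\|f\|_\infty\le A\|f\|$. If $V\subset\mathcal C^s$, the inclusion is bounded by the closed graph theorem, and we use the standard estimate $\|f-\rho_L*f\|_\infty\le CL^{-s}\|f\|_{\mathcal C^s}$. The last claim is clear.
\end{proof}

\section{Lower bounds for the truncation error}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $V$ be a Shannon space for a separated set $\Lambda\subset\R^d$. There is $c>0$ such that the following hold for all $n\in\N$.
\begin{enumerate}
\item $E_n(V)\ge cn^{-d/2}$.
\item $E_n(V)+\sigma_L(V)\ge c(nL)^{-1/2}$ for all $L\ge1$.
\item If $V$ is bandlimited, then $E_n(V)\ge cn^{-1/2}$.
\item If $V\subset\mathcal C^s$ for a given $s>1/2$, then $E_n(V)\ge cn^{-s/(2s-1)}$.
\item If $V$ is periodic and $d\ge2$, then $E_n(V)\ge cn^{-1}$.
\end{enumerate}
\end{theorem}

The idea is to slide the grid along the first axis and to approximate the resampling matrices by banded ones. The approximations cannot all be invertible, and we estimate how badly they must fail.

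Fix $n\in\N$ and $L\ge1$. The constants in this section do not depend on $n$, $L$ or the real parameter $r$ below. Put
$$
\kappa:=A^2,\qquad \phi_\mu:=\phi_{0,\mu},\qquad \varepsilon:=A\big(E_n(V)+\sigma_L(V)\big).
$$
The operator $U(t):=R_tR_0^{-1}$ on $l^2(\Lambda)$ has entries $\phi_\mu(t+\lambda)$, and both it and its inverse have norm at most $\kappa$. We write $U_r:=U(re_1)$. Fix a smooth function $0\le\eta\le1$ with $\eta(x)=1$ for $|x|\le1$ and $\eta(x)=0$ for $|x|\ge2$, and define
\begin{align*}
W_r(\lambda,\mu)&:=\eta\Big(\frac{\lambda+re_1-\mu}{n}\Big)(\rho_L*\phi_\mu)(\lambda+re_1),\\
Y_{r,i}(\lambda,\mu)&:=(\lambda+re_1-\mu)_i\,W_r(\lambda,\mu).
\end{align*}
For a matrix $T$ and $\theta\in\R^d$, let $T^\theta$ be the matrix with entries $\e^{\im\theta\cdot(\lambda-\mu)}T(\lambda,\mu)$. It is obtained from $T$ by conjugation with a diagonal unitary matrix.

\begin{lemma}\label{lem:W}
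The map $r\mapsto W_r$ is smooth in operator norm, and
$$
\|W_r\|\le C_0,\qquad\|\partial_rW_r\|\le CL,\qquad\|Y_{r,i}\|\le Cn.
$$
Every row of $U_r-W_r$ has $l^2$ norm at most $\varepsilon$.
\end{lemma}

\begin{proof}
The weak integral $\tilde U_r:=\int\rho_L(re_1-y)U(y)\dd{y}$ is smooth in $r$, with $\|\tilde U_r\|\le C$ and $\|\partial_r\tilde U_r\|\le CL$. Fourier inversion gives
\begin{equation}\label{eq:Wint}
W_r=\int_{\R^d}\hat\eta(\omega)\,\e^{2\pi\im r\omega_1/n}\,(\tilde U_r)^{2\pi\omega/n}\dd{\omega}.
\end{equation}
The same formula with $nx_i\eta(x)$ in place of $\eta(x)$ gives $Y_{r,i}$. This proves the norm bounds.

With $x=\lambda+re_1$ and $\eta_\mu=\eta((x-\mu)/n)$, row $\lambda$ of $U_r-W_r$ has the entries
$$
(1-\eta_\mu)\phi_\mu(x)+\eta_\mu(\phi_\mu-\rho_L*\phi_\mu)(x).
$$
The first part has norm at most $T_n\le AE_n(V)$. By duality, the second has norm at most $A\sigma_L(V)$.
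\end{proof}

A matrix is \emph{banded} if its entries vanish when $|\lambda-\mu|$ exceeds some constant. Let $\mathcal A$ be the norm closure of the bounded banded matrices. It is a $C^*$-algebra containing every $W_r$. We need the usual trace per node.

\begin{lemma}\label{lem:trace}
There is a positive linear functional $\tau$ on the bounded operators of $l^2(\Lambda)$, with $\tau(1)=1$, such that $\tau(T)$ is a limit of averages of the diagonal entries of $T$, and $\tau(ST)=\tau(TS)$ whenever $S\in\mathcal A$. The seminorm $\|T\|_\tau:=\tau(TT^*)^{1/2}$ is at most the supremum of the norms of the rows of $T$. Moreover,
$$
\|TT'\|_\tau\le\|T\|_\tau\|T'\|,\qquad \|ST\|_\tau\le\|S\|\,\|T\|_\tau\quad(S\in\mathcal A).
$$
\end{lemma}

\begin{proof}
The function $N(R):=\#\{\lambda\in\Lambda:|\lambda|\le R\}$ grows at most polynomially. Hence for each $m\in\N$ there is $R_m>m$ with
$$0<N(R_m+m)\le(1+1/m)N(R_m-m).$$
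Let $P_m$ be the coordinate projection onto $\{|\lambda|\le R_m\}$, and let $\tau(T)$ be the limit of $\mathrm{tr}(P_mT)/N(R_m)$ along a fixed free ultrafilter.

If $S$ is banded and $m$ is large, then $[P_m,S]$ has rank at most $N(R_m)/m$. Since $\mathrm{tr}(P_m(ST-TS))=\mathrm{tr}([P_m,S]T)$, we get $\tau(ST)=\tau(TS)$. This extends to $S\in\mathcal A$ by continuity. For the last inequality put $S_1:=(\|S\|^2-S^*S)^{1/2}\in\mathcal A$ and note that
$$\|S\|^2\|T\|_\tau^2-\|ST\|_\tau^2=\tau(S_1TT^*S_1)\ge0.$$
The other claims are immediate.
\end{proof}

Let $a:=1/(2\kappa)$. Choose $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$, $\chi(0)=1$ and $\chi(x)=0$ for $x\ge a^2$. Put
$$
B_r:=\chi(W_r^*W_r),\qquad B_r':=\chi(W_rW_r^*).
$$
Polynomial approximation and the trace property give $\|B_r\|_\tau=\|B_r'\|_\tau$. The next lemma is the main step.

\begin{lemma}\label{lem:flow}
We have $\sup_{r\in\R}\|B_r'\|_\tau^2\ge c/(nL)$.
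\end{lemma}

\begin{proof}
For real $r$ and $\theta$ put $W:=\e^{\im\theta r}(W_r)^{\theta e_1}$. It is given by \eqref{eq:Wint} with $\e^{\im\theta nx_1}\eta(x)$ in place of $\eta(x)$, so it is smooth in $(r,\theta)$. At $\theta=0$ we have $\partial_\theta W=\im Y_{r,1}$. Choose $p\in C_c^\infty(\R)$ with $xp(x)=1-\chi(x)^3$ on $[0,C_0^2]$, and set
$$
Q:=p(W^*W)W^*,\qquad B:=\chi(W^*W),\qquad B':=\chi(WW^*).
$$
Then
\begin{equation}\label{eq:param}
QW=1-B^3,\qquad WQ=1-B'^3.
\end{equation}
The formula $p(T)=\int\hat p(\omega)\e^{2\pi\im\omega T}\dd{\omega}$, and the same formula for $\chi$, show that $Q$ and $B$ are $C^1$ functions with values in $\mathcal A$. They also show that $\|\partial Q\|+\|\partial B\|\le C\|\partial W\|$, where $\partial$ is $\partial_r$ or $\partial_\theta$.

Let $Q_r$ be the value of $Q$ at $\theta=0$, and define the flow
$$
\Phi(r):=\tau(Q_rY_{r,1}).
$$
By Lemma \ref{lem:W}, $|\Phi(r)|\le Cn$ for all $r$. Since $Q=\e^{-\im\theta r}(Q_r)^{\theta e_1}$ and $\tau(T^{\theta e_1})=\tau(T)$, we have
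$$
\tau(Q\,\partial_rW)=\tau(Q_r\,\partial_rW_r)+\im\theta\,\tau(1-B_r^3).
$$
Therefore, at $\theta=0$,
\begin{equation}\label{eq:curl}
\begin{split}
\im\Phi'(r)-\im\tau(1-B_r^3)&=\partial_r\tau(Q\,\partial_\theta W)-\partial_\theta\tau(Q\,\partial_rW)\\
&=\tau(\partial_rQ\,\partial_\theta W-\partial_\theta Q\,\partial_rW).
\end{split}
\end{equation}
Differentiating the first identity in \eqref{eq:param} and multiplying by $Q$ on the right, we obtain
$$
\partial Q=-Q(\partial W)Q+(\partial Q)B'^3-\partial(B^3)Q.
$$
Insert this in \eqref{eq:curl}. The two terms coming from $-Q(\partial W)Q$ cancel by the trace property. Expand $\partial(B^3)$ by the product rule. Each remaining term is then a product in $\mathcal A$ with at least two undifferentiated factors $B$ or $B'$. It has one $r$-derivative, of norm at most $CL$, and one $\theta$-derivative, of norm at most $Cn$. Its other factors are bounded. By the Cauchy--Schwarz inequality for $\tau$, its trace is at most $CnL\|B_r'\|_\tau^2$ in modulus. Also $0\le\tau(B_r^3)\le\|B_r'\|_\tau^2$. Thus
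$$
|\Phi'(r)-1|\le CnL\|B_r'\|_\tau^2.
$$
If the supremum of the right side were less than $1$, then $\Phi$ would be unbounded on $\R$, which it is not.
\end{proof}

In the periodic case we also use a scalar lemma.

\begin{lemma}\label{lem:vortex}
Let $d\ge2$ and $b,C_1>0$. Let $w_r$, $0\le r\le1$, be a continuous path in $C^2(\T^d)$ with $|w_r|\le C_1$ and $|\nabla w_r|\le C_1n$. Suppose that $w_1=\e^{2\pi\im m\xi_1}w_0$ for some $m\in\N$. Then
$$
\delta:=\sup_r|\{\xi:|w_r(\xi)|\le b\}|\ge cn^{-2},
$$
where $c$ depends only on $b$, $C_1$ and $d$.
\end{lemma}

\begin{proof}
Take a smooth $p\ge0$ with $p(x)=1/x$ for $x\ge b^2/4$. Consider the form $\vartheta:=(2\pi)^{-1}p(|z|^2)\,\mathrm{Im}(\bar z\dd{z})$ on $\C$. For $|z|\ge b/2$ it equals $\mathrm d\arg z/(2\pi)$, so $\mathrm d\vartheta$ is supported in $|z|\le b/2$. For $\xi'\in\T^{d-1}$ let $\omega_r(\xi')$ be the integral of $\vartheta$ along the closed curve $w_r(\cdot,\xi')$. Let $\bar\omega_r$ be the mean of $\omega_r$.

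For $i\ge2$ we have $\partial_i\omega_r=\int_0^1\mathrm d\vartheta(\partial_iw_r,\partial_1w_r)\dd{\xi_1}$. Hence $\|\nabla\omega_r\|_{L^1}\le Cn^2\delta$, and Poincar\'e's inequality gives
$$
\|\omega_r-\bar\omega_r\|_{L^1(\T^{d-1})}\le Cn^2\delta.
$$
The number $\omega_r(\xi')$ is an integer unless the curve enters the disk $|z|<b/2$. If it does, then $|w_r(\cdot,\xi')|\le b$ on an arc of length at least $c/n$. Such $\xi'$ therefore form a set of measure at most $Cn\delta$.

Suppose that $n^2\delta$ is sufficiently small. Then $\omega_r$ is an integer on at least half of $\T^{d-1}$, and so $\dist(\bar\omega_r,\Z)\le1/8$ for all $r$. By continuity, $|\bar\omega_1-\bar\omega_0|\le1/4$. On the other hand,
$$
\bar\omega_1-\bar\omega_0=m\int_{\T^d}p(|w_0|^2)|w_0|^2\dd{\xi}\ge1-\delta\ge\tfrac12,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We start with (2). By the choice of $\chi$ we have $\|B_r'W_r\|_\tau\le a\|B_r'\|_\tau$. Lemmas \ref{lem:W} and \ref{lem:trace} give
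$$
2a\|B_r'\|_\tau\le\|B_r'U_r\|_\tau\le\|B_r'W_r\|_\tau+\|B_r'(U_r-W_r)\|_\tau\le a\|B_r'\|_\tau+\varepsilon.
$$
Thus $\varepsilon\ge a\|B_r'\|_\tau$ for every $r$, and (2) follows from Lemma \ref{lem:flow}.

Statement (3) follows by fixing a large $L$. For (4) take $L=Kn^{1/(2s-1)}$. If the constant $K$ is large, then $\sigma_L(V)$ is at most half of the right side of (2), by Proposition \ref{prop:basic}. That right side is a constant multiple of $n^{-s/(2s-1)}$.

We next prove (1). By Lemma \ref{lem:flow} there is $r$ with $B_r'\ne0$. Hence, with $T:=W_rW_r^*$, there is a unit vector $v$ such that $\langle Tv,v\rangle\le a^2$. The matrix with entries $(\lambda-\mu)_iT(\lambda,\mu)$ equals $Y_{r,i}W_r^*-W_rY_{r,i}^*$. Consequently $\|T^\theta-T\|\le Cn|\theta|$.

Let $\zeta$ be a real smooth function supported in the unit ball with $\|\zeta\|=1$. For $y\in\R^d$ let $\zeta_y$ be the diagonal matrix with entries $\zeta(\lambda/(Kn)-y)$. Comparison of entries shows that
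$$
\int\zeta_y^2\dd{y}=1,\qquad
\int\zeta_yT\zeta_y\dd{y}=\int|\hat\zeta(\omega)|^2\,T^{2\pi\omega/(Kn)}\dd{\omega}.
$$
The last operator differs from $T$ by at most $C/K$ in norm. Fix $K$ with $C/K\le a^2$. Then
$$\int\|W_r^*\zeta_yv\|^2\dd{y}\le2a^2\int\|\zeta_yv\|^2\dd{y},$$
so some $v':=\zeta_yv\ne0$ satisfies $\|W_r^*v'\|\le\sqrt2\,a\|v'\|$. Since $\Lambda$ is separated, $v'$ has at most $Cn^d$ nonzero entries. The row estimate in Lemma \ref{lem:W} now gives
$$
(2-\sqrt2)a\|v'\|\le\|(U_r-W_r)^*v'\|\le\varepsilon\|v'\|_{l^1}\le C\varepsilon n^{d/2}\|v'\|.
$$
Thus $\varepsilon\ge cn^{-d/2}$. Letting $L\to\infty$ proves (1).

Finally we prove (5). Here $\phi_{\mu+Mk}=\phi_\mu(\cdot-Mk)$, so $U_r$ and $W_r$ commute with translations by $M\Z^d$. Such an operator $T$ is unitarily equivalent to multiplication by its symbol
$$
\hat T(\xi):=\Big(\sum_{k\in\Z^d}T(\lambda+Mk,\mu)\e^{-2\pi\im k\cdot\xi}\Big)_{\lambda,\mu\in\Z_M^d}.
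$$
For $0\le r\le1$ put $w_r:=\det\hat W_{Mr}$. These are uniformly bounded trigonometric polynomials of degree at most $Cn$, so $|\nabla w_r|\le Cn$ by Bernstein's inequality. From $W_M(\lambda,\mu)=W_0(\lambda+Me_1,\mu)$ we get $w_1=\e^{2\pi\im M^d\xi_1}w_0$.

Almost everywhere, $|\det\hat U_{Mr}|\ge\kappa^{-M^d}=:2b$. The row estimate and Parseval's identity give $\|\det\hat U_{Mr}-w_r\|_{L^2(\T^d)}\le C\varepsilon$. Hence $|\{|w_r|\le b\}|\le C\varepsilon^2$, and Lemma \ref{lem:vortex} yields $\varepsilon\ge c/n$. Again let $L\to\infty$.
\end{proof}

\section{Generalized sinc functions in several variables}\label{sec:si}

The classical kernel on the line is $\int_{-1/2}^{1/2}\e^{2\pi\im x\xi}\dd{\xi}$. Its slow decay comes from the jump of the integrand, viewed as a periodic function of $\xi$. For $d\ge2$ we can replace jumps by singularities of codimension two.

\begin{theorem}\label{thm:si}
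Let $d\ge2$, $\frac12<\alpha\le1$, $s:=\alpha/(2\alpha-1)$ and $0<\Omega<\frac12$. There is an orthogonal shift-invariant Shannon space $V$ for $\Z^d$ such that
$$
PW_\Omega\subset V\subset\mathcal C^s,\qquad E_n(V)\le Cn^{-\alpha}.
$$
It is spanned by the orthonormal shifts of a function $\phi$ with $\phi(k)=\delta_{k,0}$ for $k\in\Z^d$.
\end{theorem}

\begin{proof}
Put $\beta:=2s-1\ge1$, so that $\alpha=(1+\beta)/(2\beta)$. Let $h$ be a real smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $w(u):=(\frac12-\Omega)|\sin\pi u|^\beta$. For $u\in\R$ and $-\frac12\le\xi<\frac12$ define
$$
\Theta(u,\xi):=\exp2\pi\im\Big(u\xi-\{u\}\,h\Big(\frac{1/2-\xi}{w(u)}\Big)\Big).
$$
Here $\{u\}$ is the fractional part, and the second term is $0$ when $u\in\Z$. Extend $\Theta$ periodically in $\xi$.

For $u\notin\Z$ and $\xi\ge\frac12$ the formula would give $\e^{2\pi\im u(\xi-1)}$, which agrees with the periodic extension near $\xi=\frac12$. Hence $\Theta$ is smooth except at the zeros of
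$$
\varrho_0(u,\xi):=\dist(u,\Z)+\dist(\xi,\tfrac12+\Z)^{1/\beta}.
$$
Moreover $\Theta(u+1,\xi)=\e^{2\pi\im\xi}\Theta(u,\xi)$. Within one period, $\Theta$ equals $\e^{2\pi\im u\xi}$ outside the region $0\le\frac12-\xi\le w(u)$. Inside that region $\varrho_0\asymp\dist(u,\Z)$. The chain rule therefore gives, for bounded $u$,
\begin{equation}\label{eq:Theta}
|\partial_u^j\partial_\xi^l\Theta|\le C_{j,l}\,\varrho_0^{-j-\beta l}.
\end{equation}

With the convention $\xi_{d+1}:=\xi_1$, define
\begin{equation}\label{eq:Z}
Z(x,\xi):=\prod_{i=1}^d\Theta(x_i+\xi_{i+1},\xi_i)\,\overline{\Theta(\xi_{i+1},\xi_i)},\qquad
\phi(x):=\int_{\T^d}Z(x,\xi)\dd{\xi}.
\end{equation}
The function $Z$ is periodic in $\xi$ and has modulus one. It satisfies
$$
Z(0,\xi)=1,\qquad Z(x+k,\xi)=\e^{2\pi\im k\cdot\xi}Z(x,\xi)\quad(k\in\Z^d),
$$
and $Z(x,\xi)=\e^{2\pi\im x\cdot\xi}$ for $\xi\in[-\Omega,\Omega]^d$.

Let $\varrho(x,\xi)$ be the least of the $2d$ numbers $\varrho_0(x_i+\xi_{i+1},\xi_i)$ and $\varrho_0(\xi_{i+1},\xi_i)$. Because $d\ge2$, the variables $\xi_i$ and $\xi_{i+1}$ are distinct. Thus, for \emph{every} $x$,
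\begin{equation}\label{eq:meas}
|\{\xi\in\T^d:\varrho(x,\xi)\le r\}|\le Cr^{1+\beta}.
\end{equation}
By \eqref{eq:Theta}, the derivatives of $Z$ of order $m$ in $x$ are $O(\varrho^{-m})$. For bounded $x$, those of order $m$ in $\xi$ are $O(\varrho^{-\beta m})$. An increment $y$ with $|y|\le1$ changes $\varrho$ by at most $|y|$ if applied to $x$, and by at most $2|y|^{1/\beta}$ if applied to $\xi$. So the $m$-th differences of $Z$ in $x$ are bounded by $C\min\{1,(|y|/\varrho)^m\}$. For bounded $x$, its second differences in $\xi$ are bounded by $C\min\{1,(|y|/\varrho^\beta)^2\}$. Integrating with the help of \eqref{eq:meas}, we find for $m>s$ that
\begin{equation}\label{eq:diff}
\|\Delta^m_{y}Z\|_{L^2(\T^d)}\le C|y|^{s}\ \text{ (in $x$)},\qquad
\|\Delta^2_{y}Z\|_{L^2(\T^d)}\le C|y|^{\alpha}\ \text{ (in $\xi$)}.
\end{equation}

Let $V$ consist of the functions
$$f(x)=\int_{\T^d}G(\xi)Z(x,\xi)\dd{\xi},\qquad G\in L^2(\T^d).$$
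The samples $f(t+k)$ are the Fourier coefficients of $GZ(t,\cdot)$. Hence $R_t$ is bijective and $\|R_tf\|=\|G\|_{L^2(\T^d)}$. Integration over $t\in[0,1)^d$ shows that this number equals $\|f\|$. So (S1) holds with $A=1$.

The choice $G=\e^{-2\pi\im k\cdot\xi}$ gives $\phi(\cdot-k)$. These functions therefore form an orthonormal basis of $V$, and $\phi(k)=\delta_{k,0}$. Functions $G$ supported in $[-\Omega,\Omega]^d$ give $PW_\Omega$. By \eqref{eq:diff} the unit ball of $V$ is bounded in $\mathcal C^s$, which also implies (S2).

It remains to bound $T_n$, and by shift invariance we may take $t,x\in[0,1]^d$. Then $\phi_{t,\lambda}(x)$ is the $\lambda$-th Fourier coefficient of $F:=Z(x,\cdot)\overline{Z(t,\cdot)}$. The preceding argument applies to $F$, with $\min\{\varrho(x,\cdot),\varrho(t,\cdot)\}$ in place of $\varrho$. It gives
$$
\sum_{\lambda\in\Z^d}|\e^{2\pi\im\lambda\cdot y}-1|^4|\phi_{t,\lambda}(x)|^2=\|\Delta_y^2F\|^2_{L^2(\T^d)}\le C|y|^{2\alpha}.
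$$
The mean of $|\e^{2\pi\im\lambda\cdot y}-1|^4$ over $|y|\le1/n$ is bounded below for $|\lambda|\ge n$. Hence $T_n\le Cn^{-\alpha}$.
\end{proof}

\section{Sampling series without shift invariance}\label{sec:gen}

By Theorem \ref{thm:lower}(5), no periodic space has an exponent greater than $1$. We now reach all exponents up to $d/2$ by a multiscale construction.

\begin{theorem}\label{thm:gen}
Let $d\ge2$, $\frac12<\alpha\le\frac d2$, $s:=\alpha/(2\alpha-1)$ and $0<\Omega<\frac12$. There is an orthogonal Shannon space $V$ for $\Z^d$ such that
$$
PW_\Omega\subset V\subset\mathcal C^s,\qquad E_n(V)\le Cn^{-\alpha}.
$$
Its reproducing kernel satisfies $|K(x,y)|\le C(1+|x-y|)^{-2\alpha}$, and
$$
f(x)=\sum_{k\in\Z^d}f(t+k)K(x,t+k)\qquad(f\in V,\ t,x\in\R^d).
$$
\end{theorem}

We shall construct smooth functions on $\R^d$ whose restrictions to every grid $t+\Z^d$ form an orthonormal basis of $l^2(t+\Z^d)$. At a single scale there is a topological obstruction. We pass it on from each scale to the next coarser one, where it affects half as many basis functions.

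We work with smooth Hermitian vector bundles over $\T^d\times\T^d$, with coordinates $(u,\xi)$. We write $[\cE]$ for the class of $\cE$ in $K$-theory, and $\C^N$ for a trivial bundle. Two classical facts are used \cite{Hus}.
\begin{enumerate}
\item[(B1)] Complex vector bundles over $\T^2$ are classified by rank and degree.
\item[(B2)] Complex vector bundles over $\T^{2d}$ of rank at least $d$ that have the same class are isomorphic \cite[Chapter 9, Theorem 1.5]{Hus}.
\end{enumerate}
By approximation and polar decomposition, isomorphisms may be taken smooth and unitary.

A subbundle $\cE\subset\C^N$ determines, for each $u$, the space $\cE(u)$ of those $v\in l^2(\Z^d;\C^N)$ whose Fourier series $\sum_kv(k)\e^{-2\pi\im k\cdot\xi}$ lies in the fibre $\cE_{u,\xi}$ for almost all $\xi$. An isomorphism of two such bundles, extended by zero, is a smooth matrix function of $(u,\xi)$. It therefore induces unitary convolution operators between the corresponding spaces. Their kernels and all their $u$-derivatives decay rapidly, uniformly in $u$.

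Let $D_i$ be the diagonal matrix that doubles the $i$-th coordinate. The unitary map $v\mapsto(v(D_ik),v(D_ik+e_i))_k$ takes $\cE(u)$ onto $(\pi_i\cE)(u)$, for a subbundle $\pi_i\cE\subset\C^{2N}$. This bundle is isomorphic to the direct image of $\cE$ under the double covering $\xi\mapsto D_i\xi$, whose fibre is the sum of the fibres of $\cE$ over the two preimages. We write $\pi_i$ also for the additive map that the direct image induces on classes.

For $M\in\N$ let $\cH^M$ be the bundle whose fibre over $(u,\xi)$ consists of the functions $v$ on $u+\Z^d$ satisfying
$$
v(x+Mk)=\e^{2\pi\im k\cdot\xi}v(x),\qquad k\in\Z^d.
$$
Its norm is the $l^2$ norm over one period. Its smooth sections are exactly the functions
\begin{equation}\label{eq:section}
\sum_{k\in\Z^d}\gamma(x+Mk)\e^{-2\pi\im k\cdot\xi}
\end{equation}
with $\gamma$ a Schwartz function; one recovers $\gamma$ by integrating in $\xi$.

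For each nonempty $I\subset\{1,\dots,d\}$ fix an element $\iota(I)\in I$. For $q\in\N$ let $F_{I,q}$ be the map that multiplies the coordinate $u_{\iota(I)}$ by $q$ and leaves the others unchanged.

\begin{lemma}\label{lem:K}
There are classes $b_I$ of rank zero, indexed by the nonempty sets $I\subset\{1,\dots,d\}$, such that
$$
[\cH^M]=M^d+\sum_IM^{d-|I|}b_I,\qquad F_{I,q}^*b_I=qb_I,\qquad\pi_ib_I=q_ib_I,
$$
where $q_i=1$ for $i\in I$ and $q_i=2$ for $i\notin I$. Also $\pi_i1=2$.
\end{lemma}

\begin{proof}
First let $d=1$. The coordinates $v(u),\dots,v(u+M-1)$ trivialize $\cH^M$ over $[0,1]\times\T$. The transition matrix from $u=0$ to $u=1$ has determinant $\pm\e^{2\pi\im\xi}$. So the degree of $\cH^M$ does not depend on $M$. By (B1), $[\cH^M]=M+b$, where $b:=[\cH^1]-1$.

The direct image of $\cH^1$ is $\cH^2$. The direct image of $\C$ is pulled back from a circle and hence is trivial. Thus $\pi_11=2$ and $\pi_1b=b$. Pulling back by $u\mapsto qu$ multiplies degrees by $q$, so it takes $b$ to $qb$.

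For general $d$, let $b_i$ be the class $b$ in the variables $(u_i,\xi_i)$, and put $b_I:=\prod_{i\in I}b_i$. The bundle $\cH^M$ is the tensor product of its one-dimensional versions, so $[\cH^M]=\prod_i(M+b_i)$. The map $\pi_i$ commutes with multiplication by bundles that do not depend on $\xi_i$. All the formulas follow.
\end{proof}

Adding trivial bundles where necessary, choose $N\ge d$, $N'$ and subbundles $\cE_I\subset\C^N$ with $[\cE_I]=N'+b_I$ for all $I$. In the rest of this section $\mu$ denotes a multi-index.

\begin{lemma}\label{lem:absorb}
Fix $I$. For $j\in\N$ there are diagonal matrices $\mathbf D_j$ with positive integer entries, and isometries
$$
G_j(u):l^2(\Z^d;\C^{N+N'})\to\cE_I(u)\oplus l^2(\Z^d;\C^N),\qquad u\in\T^d,
$$
with the following properties. For each $u$, the ranges of the $G_j(u)$ are mutually orthogonal and span the whole target space. Moreover
\begin{equation}\label{eq:Dj}
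\det\mathbf D_j=2^j,\qquad\|\mathbf D_j\|\le C2^{j/(2\alpha)},
\end{equation}
and for all $\mu$ and $m$ the matrix entries satisfy
\begin{equation}\label{eq:Gj}
|\partial_u^\mu G_j(u)(l,k)|\le C_{\mu,m}\,2^{j|\mu|/(2s)}\,2^{-j/2}\,(1+|\mathbf D_j^{-1}l-k|)^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\cE$, $F_q$, $\iota$ for $\cE_I$, $F_{I,q}$, $\iota(I)$. By Lemma \ref{lem:K},
$$
[\pi_i\cE\oplus F_{q_i}^*\cE^\perp]=(2N'+q_ib_I)+(N-N'-q_ib_I)=N+N'.
$$
By (B2) this bundle is trivial. Hence for $i=1,\dots,d$ there are unitary operators
$$
(J_i'(u),J_i''(u)):l^2(\Z^d;\C^{N+N'})\to\cE(u)\oplus\cE^\perp(F_{q_i}u).
$$
The entries $J_i'(u)(l,k)$ decay rapidly in $l-D_ik$, and the entries $J_i''(u)(l,k)$ decay rapidly in $l-k$. The same holds for all $u$-derivatives, uniformly in $u$. Only these $d$ families will be used, so the constants will not depend on the scale.

Let $\theta:=1/(2\alpha)\in[1/d,1)$, so that $1-\theta=1/(2s)$. We define a sequence of directions $i_1,i_2,\dots$ as follows. Put $i_j=\iota$ when $\lfloor j\theta\rfloor>\lfloor(j-1)\theta\rfloor$. At the remaining steps, run cyclically through the other $d-1$ directions. In the first $j$ steps $\iota$ occurs $\lfloor j\theta\rfloor$ times. Every other direction occurs at most $j(1-\theta)/(d-1)+2\le j\theta+2$ times. Therefore $\mathbf D_j:=D_{i_1}\cdots D_{i_j}$ satisfies \eqref{eq:Dj}. Since $q_\iota=1$, we also have
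\begin{equation}\label{eq:Lj}
L_j:=q_{i_1}\cdots q_{i_j}\le2^{j-\lfloor j\theta\rfloor}\le2\cdot2^{j/(2s)}.
\end{equation}
Put $\mathbf D_0:=1$, $u_0:=u$ and $u_j:=F_{L_j}u=F_{q_{i_j}}u_{j-1}$.

The box $\Z^d\cap\mathbf D_j(k+[0,1)^d)$ has $2^j$ points and is the union of two boxes of level $j-1$. Let $h_{j,k}$ equal $2^{-j/2}$ on one of these, $-2^{-j/2}$ on the other, and $0$ elsewhere. The Haar sequences $h_{j,k}$, $j\in\N$, $k\in\Z^d$, are orthonormal. They are complete in $l^2(\Z^d)$, because a sequence orthogonal to all of them is constant on every box.

For $j\in\N$ let $H_jv:=\sum_kh_{j,k}v(k)$, regarded as an isometry of $l^2(\Z^d;\C^N)$ into the second summand of the target space. Let $H_0$ be the inclusion of the first summand. We split the $j$-th Haar level according to $u_j$ and regroup:
\begin{align*}
\cE(u)\oplus l^2(\Z^d;\C^N)&=H_0\cE(u_0)\oplus\bigoplus_{j\ge1}\big(H_j\cE^\perp(u_j)\oplus H_j\cE(u_j)\big)\\
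&=\bigoplus_{j\ge1}\big(H_{j-1}\cE(u_{j-1})\oplus H_j\cE^\perp(u_j)\big).
\end{align*}
The operator
$$
G_j(u):=H_{j-1}J'_{i_j}(u_{j-1})+H_jJ''_{i_j}(u_{j-1})
$$
is an isometry onto the $j$-th summand in the last line. Row $l$ of $H_j$ has a single nonzero entry, of modulus $2^{-j/2}$, in the column given by the integer part of $\mathbf D_j^{-1}l$. Each $u$-derivative produces a factor of at most $L_j$. Thus \eqref{eq:Gj} follows from \eqref{eq:Lj} and the decay of $J_i'$ and $J_i''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We first set aside the low frequencies. Choose a rational $\nu\in(2\Omega,1)$. Let $\varphi$ be a scaling function of Meyer type: $\hat\varphi$ is smooth, is supported in $(-\frac12,\frac12)^d$, equals $\nu^{-d/2}$ on $[-\Omega,\Omega]^d$, and satisfies $\sum_k|\hat\varphi(\xi+\nu k)|^2=\nu^{-d}$. The functions $\varphi(\cdot-k/\nu)$, $k\in\Z^d$, are orthonormal, and their closed span contains $PW_\Omega$. By the classical sampling theorem they are also orthonormal in every $l^2(t+\Z^d)$.

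Take $M$ with $\nu M\in\N$. Through \eqref{eq:section}, the functions $\varphi(\cdot-k/\nu)$ with $k\in\Z_{\nu M}^d$ give $(\nu M)^d$ pointwise orthonormal sections of $\cH^M$. Their orthogonal complement has class
$$(1-\nu^d)M^d+\sum_IM^{d-|I|}b_I.$$
Fix $M$ so large that $(1-\nu^d)M^d\ge2^d(N+N')$, and write $F_I:=F_{I,M^{d-|I|}}$. Applying (B2) to the complement, we obtain an isomorphism
$$
\C^{N_1}\oplus\bigoplus_I\big(F_I^*\cE_I\oplus\C^N\big)\to\cH^M
$$
that sends the first $(\nu M)^d$ constant sections to those just described.

Extend this isomorphism by zero to the ambient trivial bundle. By \eqref{eq:section} it is then given by row vectors of Schwartz functions: one vector $\gamma_0$ of length $N_1$, and vectors $\gamma_I$ of length $2N$. Parseval's identity shows that, for every $t$, the map
$$
(v_0,(v_I))\mapsto\sum_{l\in\Z^d}\Big(\gamma_0(x-Ml)v_0(l)+\sum_I\gamma_I(x-Ml)v_I(l)\Big),\qquad x\in t+\Z^d,
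$$
is unitary from $l^2(\Z^d;\C^{N_1})\oplus\bigoplus_I\big(\cE_I(F_It)\oplus l^2(\Z^d;\C^N)\big)$ onto $l^2(t+\Z^d)$.

Let $G_{I,j}$ and $\mathbf D_{I,j}$ be given by Lemma \ref{lem:absorb}. Let $\Psi$ be the family of all components of the row vectors $\gamma_0(x-Mk)$, which we assign to level $j=0$, and
$$
\psi_{I,j,k}(x):=\sum_{l\in\Z^d}\gamma_I(x-Ml)\,G_{I,j}(F_Ix)(l,k),\qquad j\in\N,\ k\in\Z^d.
$$
On the grid $t+\Z^d$ we have $F_Ix=F_It$ in $\T^d$. Hence $\Psi$ restricts to an orthonormal basis of $l^2(t+\Z^d)$ for every $t$. Integration over $t\in[0,1)^d$ shows that $\Psi$ is orthonormal in $L^2(\R^d)$. Let $V$ be its closed span. It contains all $\varphi(\cdot-k/\nu)$, and so it contains $PW_\Omega$.

Since $\|\mathbf D_{I,j}^{-1}\|\le1$ and $\gamma_I$ is a Schwartz function, \eqref{eq:Gj} gives
\begin{equation}\label{eq:psi}
|\partial^\mu\psi_{I,j,k}(x)|\le C_{\mu,m}\,2^{j|\mu|/(2s)}\,2^{-j/2}\,(1+|M^{-1}\mathbf D_{I,j}^{-1}x-k|)^{-m}.
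\end{equation}
The same bound holds at level $0$, with the identity matrix.

Write $f\in V$ as $\sum_{j\ge0}f_j$ according to levels. Then $\|\partial^\mu f_j\|_\infty\le C2^{j|\mu|/(2s)}2^{-j/2}\|f\|$. Thus the expansion of $f$ converges uniformly, and every $R_t$ is unitary. For $m>s$,
$$
\|\Delta_y^mf\|_\infty\le C\|f\|\sum_{j\ge0}2^{-j/2}\min\{1,|y|2^{j/(2s)}\}^m\le C|y|^s\|f\|.
$$
This proves $V\subset\mathcal C^s$ and (S2).

The reproducing kernel is $K(x,y)=\sum_{\psi\in\Psi}\psi(x)\overline{\psi(y)}$. Since $R_t$ is unitary, $\phi_{t,k}=K(\cdot,t+k)$. By \eqref{eq:psi}, the part of $K$ with indices $I,j$ satisfies
$$
|K_{I,j}(x,y)|\le C_m2^{-j}(1+|\mathbf D_{I,j}^{-1}(x-y)|)^{-m}.
$$
By \eqref{eq:Dj} we have $|\mathbf D_{I,j}^{-1}(x-y)|\ge c2^{-j/(2\alpha)}|x-y|$. Summation over $j$ with $m>2\alpha$ gives the pointwise bound for $K$.

Finally, $\sum_k(1+|\mathbf D_{I,j}^{-1}(x-t-k)|)^{-d-1}\le C2^j$. Hence, for every $m$,
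$$
\Big(\sum_{|x-t-k|>n}|K_{I,j}(x,t+k)|^2\Big)^{1/2}\le C_m2^{-j/2}\min\{1,2^{j/(2\alpha)}/n\}^m.
$$
Take $m>\alpha$ and sum over $I$ and $j$. The result is $T_n\le Cn^{-\alpha}$.
\end{proof}

\section{The optimal rates, noise and Gabor windows}\label{sec:opt}

Put $\alpha_s:=s/(2s-1)$ for $s>\frac12$, and $\alpha_s:=\infty$ for $0<s\le\frac12$. We say that $\alpha$ is the \emph{optimal exponent} of a class of Shannon spaces if every member satisfies $\inf_nn^\alpha E_n(V)>0$ and some member satisfies $\sup_nn^\alpha E_n(V)<\infty$.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $s>0$. The optimal exponent is
\begin{enumerate}
\item $\frac12$ for the bandlimited Shannon spaces;
\item $\min\{1,\frac d2,\alpha_s\}$ for the periodic, and also for the shift-invariant, Shannon spaces contained in $\mathcal C^s$;
\item $\min\{\frac d2,\alpha_s\}$ for all Shannon spaces contained in $\mathcal C^s$.
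\end{enumerate}
If no smoothness is required, (2) and (3) hold with $\alpha_s$ omitted. In each case, and for each $\Omega<\frac12$, the optimal exponent is attained by an orthogonal Shannon space for $\Z^d$ that contains $PW_\Omega$.
\end{theorem}

\begin{proof}
The lower bounds are in Theorem \ref{thm:lower}. The space $PW_{1/2}$ has $E_n\le Cn^{-1/2}$, since its kernel is a product of sinc functions. This settles (1), and every case with $d=1$.

For $d\ge2$ let $\alpha$ be the stated exponent. Then $\frac12<\alpha\le\alpha_s$, and so $\alpha/(2\alpha-1)\ge s$. Apply Theorem \ref{thm:si} for (2) and Theorem \ref{thm:gen} for (3).
\end{proof}

The faster convergence does not increase the effect of noise. Suppose that the samples carry independent errors of mean zero and variance $\sigma^2$. In an orthogonal Shannon space, $(\phi_{t,\lambda}(x))_\lambda$ is a row of a unitary matrix $R_{t'}R_t^{-1}$. So the error in \eqref{eq:series} has mean zero and variance exactly $\sigma^2$ at every point, as for the classical series.

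We next turn to the Gabor system $\mathcal G(g):=\{\e^{2\pi\im m\cdot x}g(x-k):m,k\in\Z^d\}$. Recall the Zak transform
$$Zg(t,\xi):=\sum_{k\in\Z^d}g(t+k)\e^{-2\pi\im k\cdot\xi}.$$
If $\mathcal G(g)$ is a Riesz basis of $L^2(\R^d)$, then $|Zg|$ is essentially bounded above and away from zero. The system is an orthonormal basis if and only if $|Zg|=1$ almost everywhere \cite[Chapter 8]{Gro}.

\begin{theorem}\label{thm:gabor}
Let $d\ge2$.
\begin{enumerate}
\item If $g$ is continuous and $\mathcal G(g)$ is a Riesz basis, then for all $n\in\N$
$$
T_n(g):=\sup_t\Big(\sum_{|t+k|>n}|g(t+k)|^2\Big)^{1/2}\ge\frac cn.
$$
In particular, $g(x)$ is not $o(|x|^{-1-d/2})$ as $|x|\to\infty$.
\item There is a Lipschitz function $g$ such that $\mathcal G(g)$ is an orthonormal basis and
$$|g(x)|\le C|x|^{-1-d/2}\sqrt{\log|x|}\qquad(|x|\ge2).$$
\end{enumerate}
\end{theorem}

\begin{proof}
(1) As $T_n(g)$ is nonincreasing, we may assume that it tends to $0$. Then $t\mapsto Zg(t,\cdot)$ is continuous with values in $L^2(\T^d)$. Hence bounds $2b\le|Zg(t,\cdot)|\le C$, with $b>0$, hold almost everywhere for every $t$. Put
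$$
w_r(\xi):=\sum_k\eta\Big(\frac{re_1+k}n\Big)g(re_1+k)\e^{-2\pi\im k\cdot\xi}.
$$
By Fourier inversion for $\eta$, the $w_r$ are uniformly bounded. They have degree at most $Cn$, and $w_1=\e^{2\pi\im\xi_1}w_0$. Also $\|Zg(re_1,\cdot)-w_r\|_{L^2(\T^d)}\le T_n(g)$. Bernstein's inequality and Lemma \ref{lem:vortex} give $b^{-2}T_n(g)^2\ge cn^{-2}$. Decay of order $o(|x|^{-1-d/2})$ would imply $T_n(g)=o(1/n)$.

(2) Take $Z$ and $\varrho$ from the proof of Theorem \ref{thm:si}, with $\beta=1$. Then $\varrho$ is comparable to the distance from its zero set $\Sigma\subset\T^{2d}$. Decompose $\T^{2d}\setminus\Sigma$ into dyadic Whitney cubes $Q$, of side $\ell_Q$. Let $Q^*$ be slightly enlarged cubes on which $\varrho\asymp\ell_Q$, each meeting boundedly many others. Choose a smooth partition of unity $\eta_Q$, and real cutoffs $\tilde\eta_Q$ supported in $Q^*$ and equal to $1$ on the support of $\eta_Q$. We take all derivatives of order $m$ of these functions to be $O(\ell_Q^{-m})$.

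Let $\omega_Q$ be independent and uniformly distributed on $[0,2\pi]$. Define
$$
Z':=Z\exp\Big(\im\sum_Q\omega_Q\tilde\eta_Q\Big),\qquad g(t):=\int_{\T^d}Z'(t,\xi)\dd{\xi}.
$$
Then $Zg=Z'$, so $\mathcal G(g)$ is an orthonormal basis. For bounded $t$, the derivatives of $Z'$ of order $m$ are $O(\varrho^{-m})$, uniformly in the $\omega_Q$. By \eqref{eq:meas}, $1/\varrho(t,\cdot)$ is bounded in $L^1(\T^d)$. Hence $t\mapsto Z'(t,\cdot)$ is Lipschitz with values in $L^1(\T^d)$, and $g$ is Lipschitz with a nonrandom constant.

Fix $t\in[0,1]^d$ and $k\in\Z^d$ with $|k|\ge2$. We have $g(t+k)=\sum_QX_Q$, where
$$
X_Q:=\int_{\T^d}\eta_Q(t,\xi)Z'(t,\xi)\e^{2\pi\im k\cdot\xi}\dd{\xi}.
$$
Averaging over $\omega_Q$ shows that $X_Q$ has mean zero. Integration by parts gives $|X_Q|\le C\ell_Q^d(1+\ell_Q|k|)^{-2d}$. By \eqref{eq:meas}, at most $C\ell^{2-d}$ cubes of side $\ell$ contribute. Summing over dyadic $\ell$, we get
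$$
\sum_Q\|X_Q\|_\infty^2\le C\sum_\ell\ell^{d+2}(1+\ell|k|)^{-4d}\le C|k|^{-d-2}.
$$
The variable $X_Q$ depends only on those $\omega_{Q'}$ for which $Q'^*$ meets $Q^*$. So the $X_Q$ fall into boundedly many classes of independent variables. Hoeffding's inequality, applied to each class, gives for $z>0$
$$
\mathrm P\big(|g(t+k)|>z|k|^{-1-d/2}\big)\le C\e^{-cz^2}.
$$
Take $z=K\sqrt{\log|k|}$, and let $t$ run through a $|k|^{-d}$-net of $[0,1]^d$ with $O(|k|^{d^2})$ points. For large $K$ the sum of these probabilities over all $t$ and $k$ is finite. By the Borel--Cantelli lemma, almost surely the desired bound holds at all net points for large $|k|$. The Lipschitz estimate extends it to all $t$, because $|k|^{-d}\le|k|^{-1-d/2}$.
\end{proof}

Thus $1+d/2$ is the critical exponent. We do not know whether the logarithm in (2) can be removed for all $d$.

We close with the spaces $V_F$ of \cite{LCQW}, rescaled so that the grid is $\Z$. Let $(b_j:j\ge0)$ be a real summable sequence. The generator $\phi=\sinc_F(\pi\,\cdot)$ satisfies $\hat\phi(\xi)=b_j$ for $j<2|\xi|<j+1$. By Poisson's formula, $Z\phi(t,\xi)=\e^{2\pi\im t\xi}m(\pm t)$ for $0<\pm\xi<\frac12$, where
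$$
m(t):=\sum_{l\ge0}\big(b_{2l}\e^{2\pi\im lt}+b_{2l+1}\e^{-2\pi\im(l+1)t}\big).
$$
Sampling on $t+\Z$ multiplies the Fourier series of the coefficients by $Z\phi(t,\cdot)$, and $m$ is continuous. Hence $V_F$ is a Shannon space whenever $m$ has no zeros.

For example, if $b_j=(1-q)q^j$ with $-1<q<1$, then
$$
m(t)=(1-q)^2\,\frac{1+q+q^2+q\e^{-2\pi\im t}}{|1-q^2\e^{2\pi\im t}|^2}\ne0.
$$
If $b_j$ is proportional to $(j+1)^{-3}$, then $m$ has no zeros because $|b_0|>\sum_{j\ge1}|b_j|$. In both cases the order $n^{-1/2}$ obtained in \cite{LCQW} is the best that any Shannon space on the line can have.

\end{document}
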